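# Fair Discretization of Invariant Predictors: A Third Sub-group Changes the Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Shui et al. (2022) show that a representation whose optimal predictor is invariant across sub-groups satisfies the sufficiency rule. We ask how much of this guarantee survives when the prediction takes only $k$ values and may not use the sub-group. We work at the population level, with randomized predictors, a fixed number $N$ of sub-groups and the mass-weighted sufficiency gap.

The best gap that can be guaranteed for every invariant representation is $k^{-1-1/\nu_N+o(1)}$, where $\nu_N$ is a growth exponent of rank-$N$ matrices with the greater-than sign pattern. The same exponent determines the trade-off with accuracy: for $0<s<1/\nu_N$, a gap of $k^{-1-s}$ costs a worst-case excess square loss of $k^{-2+(\nu_N-1)s+o(1)}$. We prove $\nu_2=1$, $1.088<\nu_3\le 3/2$ and $cN^{1/3}\le\nu_N\le N/2$. Thus a third sub-group makes both the attainable gap and its price polynomially worse. The exact value of $\nu_N$ for $N\ge3$ remains open.

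## 1 Introduction

The sufficiency rule asks that a prediction have the same meaning in every sub-group. For example, patients with the same health score should be equally sick on average, whatever their race. Shui et al. (2022) obtain this property by learning a representation on which the sub-groups share one optimal predictor. Their Proposition 3.1 proves that the shared real-valued predictor is sufficient.

In practice, a score is usually reported as a class, a tier or a point on a finite scale. The classification experiments of Shui et al. also measure fairness after discretization. Discretization does not preserve sufficiency, because the sub-groups can be distributed differently inside one level (Chouldechova, 2017; Canetti et al., 2019). Rounding to $k$ levels guarantees a gap of $1/k$, and one may hope that a better representation or output rule does much better.

Shui et al. list two relevant limitations of their method. It is developed for two sub-groups, with pairwise alignment proposed for more. It also shows a trade-off between accuracy and fairness, which they attribute to inexact gradients. We determine what any improvement in these two directions can achieve for $k$-valued outputs. Our contributions are as follows.

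**Matching bounds for every number of sub-groups.** For each fixed $N$, one exponent $\nu_N$ gives both the optimal worst-case gap and the optimal trade-off with square loss, up to factors $k^{o(1)}$. A convex program on top of any invariant representation attains the upper bounds. The lower bounds hold for all representations and all randomized group-blind output rules, even though the Bayes predictor is invariant.

**A transition at three sub-groups.** We construct three-group distributions on which every $k$-level predictor has gap at least $ck^{-1.92}$, although each pair of sub-groups separately admits gap $k^{-2+o(1)}$. As $N$ grows, the optimal exponent tends to that of plain rounding. For each fixed $N$, rounding can still be beaten by a power of $k$.

**An equivalence of two margin conditions.** Convex duality yields matrices with a margin only on the diagonal, whereas our hard distributions need a margin in every entry. We prove that, in each fixed rank, the two conditions have the same growth exponent. This is why the bounds match.

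## 2 Sufficiency rule with $k$ levels

Let $X$ be the input, $A\in\{1,\dots,N\}$ the sub-group with $N\ge2$, and $Y\in[0,1]$ the label. For a representation $Z=\lambda(X)$, write
$$\eta=\mathbb E[Y\mid Z],\qquad \pi=\big(\Pr(A=a\mid Z)\big)_{a=1}^N .$$
The vector $\pi$ lies in the probability simplex $\Delta_N$. We call the law of $(Z,A,Y)$ an *invariant instance* if $\mathbb E[Y\mid Z,A]=\eta$. This is the conclusion of Proposition 3.1 of Shui et al.

A *$k$-level predictor* $\hat Y$ takes at most $k$ values in $[0,1]$. It is drawn from a kernel $q_t(Z)=\Pr(\hat Y=t\mid Z)$, independently of $(A,Y)$ given $Z$.

**Sufficiency gap and excess loss.** We use the sufficiency and calibration gaps of Liu et al. (2019):
$$\mathrm{Suf}(\hat Y)=\mathbb E\big|\mathbb E[Y\mid\hat Y,A]-\mathbb E[Y\mid\hat Y]\big|,\qquad \mathrm{Cal}(\hat Y)=\mathbb E\big|\mathbb E[Y\mid\hat Y,A]-\hat Y\big|.$$
For binary labels and $N=k=2$, Suf is a weighted sum of the two differences that Shui et al. average in their metric $\Delta\mathrm{Suf}_C$. The excess square loss is
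$$\mathrm{Ex}(\hat Y)=\mathbb E(\hat Y-Y)^2-\mathbb E(\eta-Y)^2=\mathbb E(\hat Y-\eta)^2 .$$
We study
$$G_N(k)=\sup\ \inf_{\hat Y}\ \mathrm{Suf}(\hat Y),\qquad F_N(k,\gamma)=\sup\ \inf_{\hat Y:\ \mathrm{Suf}(\hat Y)\le\gamma}\ \mathrm{Ex}(\hat Y).$$
The suprema range over invariant instances with $N$ sub-groups. The infima range over $k$-level predictors, with $\inf\emptyset=\infty$.

**Relation to calibration.** The triangle and Jensen inequalities give $\mathrm{Suf}\le2\,\mathrm{Cal}$. Conversely, the relabelled predictor $\tilde Y=\mathbb E[Y\mid\hat Y]=\mathbb E[\eta\mid\hat Y]$ has at most $k$ levels and satisfies
$$\mathrm{Cal}(\tilde Y)\le\mathrm{Suf}(\hat Y),\qquad \mathrm{Ex}(\tilde Y)\le\mathrm{Ex}(\hat Y).\tag{1}$$
On an invariant instance, conditioning on $(Z,A)$ and then on $Z$ gives
$$\mathrm{Cal}(\hat Y)=\sum_{t,a}\big|\mathbb E[q_t\,\pi_a\,(\eta-t)]\big|=\max_{\theta}\ \mathbb E\big[\langle\theta(\hat Y),\pi\rangle(\eta-\hat Y)\big].\tag{2}$$
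The maximum is over *tests* $\theta$, which assign a vector in $[-1,1]^N$ to each level.

## 3 Fair discretization as a ladder problem

A test in (2) is hard to pass when $\langle\theta(t),\pi\rangle$ has the sign of $\eta-t$, because errors then cannot cancel inside a level. This leads to an extremal problem about matrices.

A square matrix $M$ is *ordered* if $M_{ij}\ge0$ for $i\le j$ and $M_{ij}\le0$ for $i>j$. A *$\delta$-ladder* is an ordered matrix with entries in $[-1,1]$ and diagonal entries at least $\delta$. It is *strict* if $|M_{ij}|\ge\delta$ for all $i,j$. Let $K_N(\delta)$ be the largest size of a $\delta$-ladder of rank at most $N$, and let $K_N^*(\delta)$ be the largest size of a strict one.

**Proposition 3.1 (Ladder exponent).** *For every $N\ge2$ there is $\nu_N\in[1,N/2]$ such that, as $\delta\to0$,*
$$K_N(\delta)=\delta^{-\nu_N+o(1)}\qquad\text{and}\qquad K_N^*(\delta)=\delta^{-\nu_N+o(1)}.$$
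*In particular, $\nu_2=1$.*

The proof is in Appendix A. Its main step shows that, if $\nu_N>\nu_{N-1}$, an extremal ladder has many diagonal blocks with a large $N\times N$ minor. A determinant identity then forces large entries between these blocks.

**Proposition 3.2 (Growth with the rank).** *We have $\nu_3\ge\log150/\log100>1.088$. Moreover, $\nu_N\ge cN^{1/3}$ for an absolute constant $c>0$.*

Section 6 gives the constructions.

**Interleaving.** Suppose that a $K\times K$ matrix with entries in $[-1,1]$ satisfies $\operatorname{sign}(j-i)M_{ij}\ge\delta$ for all $i\ne j$. Then $(M_{2a-1,2b})_{a,b}$ is a strict $\delta$-ladder of size $\lfloor K/2\rfloor$ and of no larger rank. For example, $M_{ij}=(j-i)/K$ gives
$$K_2^*(1/K)\ge\lfloor K/2\rfloor.\tag{3}$$

## 4 Proposed Algorithm

The algorithm fixes the levels first and then optimizes the assignment to them. A parameter $Q$ controls the weight given to fairness.

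> **Algorithm 1: Fair discretization**
>
> **Input:** the law of $(\pi,\eta)$, an integer $k\ge2$, and $Q\in[1,k]$.
>
> 1. Put $n=\lfloor k/2\rfloor$. Let $T$ consist of $0,1/n,\dots,1$ and the $i/n$-quantiles of $\eta$ for $1\le i<n$.
> 2. Return a $T$-valued predictor minimizing $\mathrm{Cal}+(k/Q)\,\mathrm{Ex}$.

There are at most $2n\le k$ levels. By (2), step 2 is convex in the kernel, and it is a linear program when $Z$ is finite. The algorithm does not need to know $\nu_N$.

### 4.1 The cost of discretization: Accuracy–Fair trade-off

**Theorem 4.1 (Optimal trade-off).** *Fix $N\ge2$ and $\varepsilon>0$, and put $\alpha=1/\nu_N$. There are $c,C>0$, depending only on $N$ and $\varepsilon$, such that the following hold for all $k\ge2$ and $Q\in[1,k]$.*

*(a) On every invariant instance, the output of Algorithm 1 satisfies*
$$\mathrm{Suf}\le C\,\frac{Q^{-\alpha+\varepsilon}}{k}\qquad\text{and}\qquad\mathrm{Ex}\le C\,\frac{Q^{1-\alpha+\varepsilon}}{k^2}.$$

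*(b) On some invariant instance, every $k$-level predictor satisfies*
$$\mathrm{Suf}\ge c\,\frac{Q^{-\alpha-\varepsilon}}{k}\qquad\text{or}\qquad\mathrm{Ex}\ge c\,\frac{Q^{1-\alpha-\varepsilon}}{k^2}.$$

*(c) On some invariant instance, every $k$-level predictor satisfies $\mathrm{Suf}\ge c\,k^{-1-\alpha-\varepsilon}$.*

*The instances in (b) and (c) have $Z=X$, binary labels, equally likely sub-groups, and $\pi_a\ge1/(2N)$ everywhere.*

**Corollary 4.2.** *For fixed $N\ge2$ and $k\to\infty$,*
$$G_N(k)=k^{-1-1/\nu_N+o(1)}.$$
*For fixed $0<s<1/\nu_N$,*
$$F_N(k,k^{-1-s})=k^{-2+(\nu_N-1)s+o(1)}.$$
*For fixed $s>1/\nu_N$, we have $F_N(k,k^{-1-s})=\infty$ for all large $k$.*

The proofs are in Appendices B–D. Combining the corollary with Propositions 3.1 and 3.2 gives the following rates, up to factors $k^{o(1)}$.

| Sub-groups | Best guaranteed gap | Excess loss at gap $k^{-1-s}$, for $0<s<1/\nu_N$ |
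|---|---|---|
| $2$ | $k^{-2}$ | $k^{-2}$ |
| $3$ | between $k^{-1.92}$ and $k^{-5/3}$ | between $k^{-2+0.088s}$ and $k^{-2+s/2}$ |
| $N$ | between $k^{-1-CN^{-1/3}}$ and $k^{-1-2/N}$ | between $k^{-2+(cN^{1/3}-1)s}$ and $k^{-2+(N/2-1)s}$ |

**Relation to path alignment.** The hard instances have $Z=X$, so the lower bounds cover every representation followed by a shared $k$-valued head. On these instances, the representation $\lambda=\eta$ with the identity head is a global optimum of the square-loss bi-level objective of Shui et al., including its pairwise extension. Indeed, all heads agree and every sub-group attains its Bayes loss. Exact gradients therefore cannot remove this trade-off.

**Relation to pairwise fairness.** Conditioning an invariant instance on $A\in\{a,b\}$ gives an invariant two-group instance. In the hard three-group instance, each pair thus has its own $k$-level predictor with gap at most $k^{-2+o(1)}$. No single predictor achieves this for the three sub-groups together.

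## 5 Related Work

**Sufficiency after discretization.** Chouldechova (2017) and Canetti et al. (2019) showed that thresholding a calibrated score can violate sufficiency. Baumann et al. (2022) and Benger and Ligett (2026) find optimal sufficient binary decisions when the sub-group is available at prediction time. We consider shared output rules and the dependence on the number of levels.

**Multicalibration.** The standard discretization guarantee is error $O(1/k)$ with $k$ levels (Hébert-Johnson et al., 2018; Casacuberta et al., 2024). Theorem 4.1(a) improves it polynomially for any fixed number of sub-groups.

Lu et al. (2026) obtain rounding error $O(k^{-2})$ on an adaptive grid for marginal calibration together with multiaccuracy. That requirement does not constrain sub-groups within a level, and Theorem 4.1(c) shows that the rate fails for sufficiency with three sub-groups. Their category assignment also adds a multiple of the score to a test, as our dual problem does.

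Collina et al. (2026) use tests that approximate thresholds to bound prediction error by multicalibration error. Appendix C follows this idea. Their number of groups grows polylogarithmically with the resolution, whereas ours is fixed.

**Low-rank order matrices and point–line configurations.** The $B\times B$ greater-than matrix has approximate rank $O(\log^3B)$ (Alon et al., 2013). We use this in Section 6.3.

Rank-three ladders are an ordered version of the minimal distance problem for point–line pairs. For the unordered problem, Cohen et al. (2025) prove the upper bound $\delta^{-3/2-o(1)}$, and Logunov and Zakharov (2025) construct $\delta^{-1-c}$ pairs by a self-affine recursion. Section 6.1 uses their rescaling. We need a different seed, because each line must have all earlier points on one side and all later points on the other.

Related phenomena are vertical curves of dimension above two in the Heisenberg group (Antonelli and Young, 2024) and the reuse of coordinates across scales (Assouad, 1983). The cap packing in Lemma A.2 is in the style of Dudley (1974).

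## 6 Examples

This section proves Proposition 3.2.

### 6.1 Setup

A *seed* assigns to each digit $d\in\{0,\dots,B-1\}$ a number $\xi_d$ and vectors $u_d,w_d\in\mathbb R^r$. Define functions $x,y,z$ on words to be zero on the empty word, and put
$$y(ds)=u_d+\frac{y(s)}{10},\qquad z(ds)=w_d+\frac{z(s)}{10},\qquad x(ds)=\xi_d-\frac{\langle w_d,y(s)\rangle}{10}+\frac{x(s)}{100}.$$
For words of equal length, let
$$D(s,t)=x(s)-x(t)+\langle z(t),\,y(s)-y(t)\rangle .$$
This matrix has rank at most $r+2$. Expanding the definitions gives
$$D(ds,et)=\Gamma+\frac{D(s,t)}{100},\tag{4}$$
where
$$\Gamma=\underbrace{\xi_d-\xi_e+\langle w_e,u_d-u_e\rangle}_{\text{main term}}+\underbrace{\frac{\langle w_e-w_d,y(s)\rangle+\langle z(t),u_d-u_e\rangle}{10}}_{\text{error}} .$$

**Lemma 6.1.** *Suppose that, for some $H>0$, all digits $d\ne e$ and all words $s,t$ of equal length,*
$$\frac{H+1}{100}\le\operatorname{sign}(d-e)\,\Gamma\le\frac{99H}{100}.$$
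*Then $\nu_{r+2}\ge\log B/\log100$.*

*Proof.* Note that $\Gamma=0$ when $d=e$. Induction on the length in (4) gives $|D|\le H$. Hence $\operatorname{sign}(d-e)D(ds,et)\ge1/100$ for $d\ne e$, while a common first digit divides $D$ by 100.

Order the $B^n$ words of length $n$ lexicographically. Then $D(s,t)\ge100^{-n}$ for $s>t$, and $D(s,t)\le-100^{-n}$ for $s<t$. Index rows by $t$ and columns by $s$, divide by $H$ and interleave. This gives $K^*_{r+2}(100^{-n}/H)\ge\lfloor B^n/2\rfloor$. ∎

### 6.2 Three sub-groups

Take $r=1$ and $B=150$. Put $(\sigma_d,a_d)=(-1,\,74-d)$ for $d\le74$, and $(\sigma_d,a_d)=(1,\,d-75)$ for $d\ge75$. Thus $0\le a_d\le74$. Define
$$\xi_d=\sigma_d(a_d+10),\qquad u_d=a_d-37,\qquad w_d=\sigma_d .$$
The points $(\xi_d,u_d)$ form the two arms of a V. For all words, $|y|\le370/9$ and $|z|\le10/9$.

- If $\sigma_d=\sigma_e$ and $d\neq e$, the main term is $2(d-e)$ and the error has magnitude at most $|d-e|/9$. So $\operatorname{sign}(d-e)\Gamma\in[17/9,\,157]$.
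- If $\sigma_d\ne\sigma_e$, then $\operatorname{sign}(d-e)=\sigma_d$ and the main term is $\sigma_d(2a_e+20)$. The error has magnitude at most $148/9$. So $\operatorname{sign}(d-e)\Gamma\in[3,\,185]$.

Both ranges lie in $[1.88,\,185.13]$. Lemma 6.1 with $H=187$ gives $\nu_3\ge\log150/\log100$.

### 6.3 Many sub-groups

Let the $B=2^n$ digits be the leaves of a binary tree. Let $\tilde u_d$ be the indicator vector of the $n$ non-root nodes on the path to $d$. Let $\tilde w_e$ be supported on the siblings of the nodes on the path to $e$, with value $1$ on right children and $-1$ on left children. These vectors have norm $\sqrt n$, and $\langle\tilde w_e,\tilde u_d\rangle=\operatorname{sign}(d-e)$.

The lemma of Johnson and Lindenstrauss (1984) maps $m$ vectors to dimension $O(\zeta^{-2}\log m)$, changing each inner product by at most $\zeta$ times the product of the norms. With $\zeta=1/(10n)$, we obtain $u_d,w_e\in\mathbb R^r$ with $r=O(n^3)$ and
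$$|\langle w_e,u_d\rangle-\operatorname{sign}(d-e)|\le0.1\qquad\text{for all }d,e.$$

Take $\xi_d=0$. For $d\ne e$, the main term multiplied by $\operatorname{sign}(d-e)$ lies in $[0.8,1.2]$. The vectors $y$ and $z$ are combinations of the $u$'s and the $w$'s, respectively, with total weight at most $10/9$. So the error has magnitude at most $4\cdot1.1/9<0.5$.

Lemma 6.1 with $H=2$ gives $\nu_{r+2}\ge n\log2/\log100$. Since $\nu_N$ is nondecreasing in $N$ and at least 1, we get $\nu_N\ge cN^{1/3}$. ∎

## 7 Conclusion

An invariant optimal predictor is exactly sufficient, but its $k$-valued versions need not be. For group-blind predictors and a fixed number of sub-groups, the worst-case gap and its trade-off with square loss are governed by one ladder exponent. That exponent is one for two sub-groups and strictly larger for three. Determining $\nu_3$ is a concrete open problem about points and lines in the plane.

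## Limitations

The bounds match in terms of $\nu_N$, but we only bound its numerical value for $N\ge3$. The constants in Theorem 4.1 come partly from compactness and are not explicit. The rates are asymptotic in $k$ and give no sharp statement about binary decisions.

The results concern worst-case populations, and the hard instances depend on $k$ and $Q$. We do not study estimation from samples. The gap weights each level and sub-group by its mass, so the upper bound does not control rare levels individually. The lower bounds do not apply to predictors that observe the sub-group.

## Appendix A: Proof of Proposition 3.1

A *block* is a principal submatrix on an interval of indices, possibly empty.

**Lemma A.1 (Normal form).** *Let $M$ be a $\delta$-ladder of rank at most $N$.*

1. *We can write $M_{ij}=\langle\theta_i,u_j\rangle$ with $\theta_i,u_j\in[-1,1]^N$.*
2. *On a set containing at least a $2^{-N}$ fraction of the indices, there are $\theta_i\in[-1,1]^N$ and $p_j\in\Delta_N$ such that $\langle\theta_i,p_j\rangle=c_jM_{ij}$ with $c_j\ge1/N$.*

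*Proof.* Among the columns of $M$, choose a basis of the column space that spans the largest volume. By Cramer's rule, every column has coefficients in $[-1,1]$ in this basis. Let $u_j$ list the coefficients of column $j$, and let $\theta_i$ list the $i$-th entries of the basis columns. Pad both with zeros to length $N$.

For the second part, keep the indices whose $u_j$ lie in a most populated closed orthant. Change coordinate signs in both families so that $u_j\ge0$. The diagonal of $M$ is positive, so $u_j\ne0$. Put $p_j=u_j/\|u_j\|_1$. ∎

**Lemma A.2 (Volume bound).** *$K_N(\delta)\le C_N\,\delta^{-N/2}$ for $0<\delta\le1$.*

*Proof.* Pass to the indices in Lemma A.1(2) and renumber them. For $i<j$, we have $\langle\theta_j,p_j-p_i\rangle\ge\delta/N$.

Work in the affine hull of $\Delta_N$, which has dimension $N-1$. For $j\ge2$, project $\theta_j$ onto its direction space and normalize. This gives a unit vector $\omega_j$ with
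$$\langle\omega_j,p_j-p_i\rangle\ge h:=\delta N^{-3/2}\qquad(i<j).$$
Consider the caps
$$S_j=\{x:\ \|x-p_j\|\le1,\ \langle\omega_j,x-p_j\rangle>1-h\}.$$
If $x\in S_j$ and $i<j$, then $\|x-p_i\|\ge\langle\omega_j,x-p_i\rangle>1$. So the caps are disjoint.

Up to a null set, each cap contains a cone of height $h$ over an $(N-2)$-dimensional ball of radius $\sqrt h$. Its volume is therefore at least $c_Nh^{N/2}$. All the caps lie in one ball of radius 2, which proves the bound. ∎

The next lemma tolerates small violations of both the sign condition and the rank condition. We need the rank tolerance below and the sign tolerance in Appendix B.

**Lemma A.3 (Splitting).** *For $N\ge2$ and $\rho\in(0,1)$, put $b=2K_N(\rho)+1$. There is $\tau=\tau(N,\rho)>0$ with the following property. Suppose that a square matrix $M$ and a number $s>0$ satisfy:*

- *$|M_{ij}|\le s$ for all $i,j$;*
- *$\operatorname{sign}(j-i)M_{ij}\ge-\tau s$ for $i\ne j$;*
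- *every minor of order $N+1$ has magnitude at most $\tau s^{N+1}$.*

*Then the indices split into at most $b$ blocks whose entries have magnitude at most $\rho s$, and at most $b-1$ leftover indices.*

*Proof.* By scaling, assume $s=1$. Write $K=K_N(\rho)$.

We first choose $\tau$ so that any matrix satisfying the three hypotheses, with diagonal entries at least $\rho$, has size at most $K$. If no such $\tau$ existed, there would be such matrices of size exactly $K+1$ with $\tau\to0$. A convergent subsequence would give a $\rho$-ladder of size $K+1$ and rank at most $N$, which is impossible.

Now scan the indices of $M$ from left to right. Close the current interval as soon as its block contains an entry of magnitude greater than $\rho$, and then start a new interval. From each closed interval $a$, select one such entry $(i_a,j_a)$.

Over the intervals whose selected entry is positive, form the matrix $(M_{i_aj_{a'}})_{a,a'}$. Over those whose selected entry is negative, form $(-M_{i_{a'}j_a})_{a,a'}$. Both matrices satisfy the three hypotheses and have diagonal entries at least $\rho$. Hence there are at most $2K$ closed intervals.

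Remove the last index of each closed interval. The remainders, together with the final unclosed interval, are the required blocks. ∎

**Existence of the exponent.** Apply Lemma A.3 with $s=1$ and $\rho=\delta$ to a $\delta\delta'$-ladder. Each resulting block, divided by $\delta$, is a $\delta'$-ladder. Therefore
$$K_N(\delta\delta')+1\le\big(2K_N(\delta)+1\big)\big(K_N(\delta')+1\big).$$
So $f(t)=\log\big(2K_N(e^{-t})+2\big)$ is finite, nondecreasing and subadditive. By Fekete's lemma, $f(t)/t$ has a limit $\nu_N$. Equation (3) and Lemma A.2 give $1\le\nu_N\le N/2$.

**Strict ladders have the same exponent.** Since $K_N^*\le K_N$, only a lower bound is needed. We use induction on $N$. The case $N=2$ is (3). If $\nu_N=\nu_{N-1}$, the claim follows from $K_N^*\ge K_{N-1}^*$.

Otherwise write $\nu=\nu_N$ and fix $\nu'\in(\nu_{N-1},\nu)$. Choose $\rho$ so small that
$$b:=2K_{N-1}(\rho)+1\le\rho^{-\nu'},$$
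and let $\tau=\tau(N-1,\rho)$. Fix $\varepsilon\in(0,1)$. Let $M$ be a $\delta$-ladder of rank at most $N$ and size $K_N(\delta)$, where $\delta\to0$.

*Step 1: many blocks have a large minor.* Apply Lemma A.3 in rank $N$ with ratio $\delta^{1-\varepsilon}$. It gives at most $\delta^{-(1-\varepsilon)\nu+o(1)}$ blocks and leftover indices. Each block has entries of magnitude at most $\delta^{1-\varepsilon}$, so its size is at most
$$K_N(\delta^\varepsilon)=\delta^{-\varepsilon\nu+o(1)}.$$
Call a block *thin* if all its minors of order $N$ have magnitude at most $\tau\delta^N$. Otherwise call it *thick*.

Fix a thin block. Let $L(s)$ be the largest size of a sub-block whose entries have magnitude at most $s$. For $s<\delta$ we have $L(s)=0$, because the diagonal entries are at least $\delta$. For $s\ge\delta$, Lemma A.3 applies in rank $N-1$ and gives
$$L(s)+1\le b\,\big(L(\rho s)+1\big).$$
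Iterating from $s=\delta^{1-\varepsilon}$ shows that the thin block has size at most $b\,\delta^{-\varepsilon\nu'}$.

Thin blocks and leftovers thus contain at most $\delta^{-(1-\varepsilon)\nu-\varepsilon\nu'+o(1)}=o(K_N(\delta))$ indices. The remaining indices lie in thick blocks, so there are at least $\delta^{-(1-\varepsilon)\nu+o(1)}$ thick blocks.

*Step 2: large minors give large entries between blocks.* In each thick block $a$, choose sets $I_a$ of $N$ rows and $J_a$ of $N$ columns with $|\det M[I_a,J_a]|>\tau\delta^N$. By Lemma A.1(1), for any two thick blocks,
$$|\det M[I_a,J_{a'}]|=f_a\,g_{a'},\qquad f_a=|\det(\theta_i)_{i\in I_a}|,\quad g_a=|\det(u_j)_{j\in J_a}|.$$
Both $f_a$ and $g_a$ are at most $N!$, so $g_a\in[\tau\delta^N/N!,\,N!]$. We can therefore keep a fraction $\Omega(1/\log(1/\delta))$ of the thick blocks whose values $g_a$ are within a factor 2 of each other.

For any two kept blocks, $f_ag_{a'}\ge\tau\delta^N/2$. Hence some entry of $M[I_a,J_{a'}]$ has magnitude at least $(\tau/(2\,N!))^{1/N}\delta$.

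*Step 3: averaging.* Let $M'_{aa'}$ be the average of the $N^2$ entries of $M[I_a,J_{a'}]$. The matrix $M'$ has rank at most $N$ and entries in $[-1,1]$. The averaged entries are all nonnegative when $a<a'$, and all nonpositive when $a>a'$. By Step 2,
$$\operatorname{sign}(a'-a)\,M'_{aa'}\ge c\,\delta\qquad(a\ne a'),$$
with $c>0$ independent of $\delta$. Interleaving gives $K_N^*(c\delta)\ge\delta^{-(1-\varepsilon)\nu+o(1)}$. Since $\varepsilon$ was arbitrary, the proposition follows. ∎

## Appendix B: Proof of Theorem 4.1(a)

The square-loss term adds a monotone drift to the dual ladder. We first show that such a drift does not increase the exponent.

**Lemma B.1 (Ladders with drift).** *Fix $\nu'>\nu_N$. Let $M$ be an $r\times r$ matrix of rank at most $N$, with entries in $[-1,1]$ and diagonal entries at least $\delta\in(0,1]$. Suppose that $(M_{ij}+x_j-x_i)_{i,j}$ is ordered for some $0\le x_1\le\dots\le x_r\le\beta$, where $\beta\ge1$. Then $r\le C\beta\delta^{-\nu'}$, with $C$ depending only on $N$ and $\nu'$.*

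*Proof.* Choose $\rho$ so that $b=2K_N(\rho)+1$ satisfies $2b\le\rho^{-\nu'}$. Let $\tau=\tau(N,\rho)$.

At stage $l$, we maintain a partition of the indices into leftovers and blocks whose entries have magnitude at most $\rho^l$. Let $R_l$ be the number of blocks plus the number of leftovers. Initially there is one block, so $R_0=1$.

To pass to stage $l+1$, first cut the blocks wherever $\lfloor x_j/(\tau\rho^l)\rfloor$ changes. This adds at most $\beta/(\tau\rho^l)$ blocks. Inside each resulting block,
$$\operatorname{sign}(j-i)M_{ij}\ge-|x_j-x_i|\ge-\tau\rho^l .$$
Now apply Lemma A.3 to each block with $s=\rho^l$. We obtain
$$R_{l+1}\le\rho^{-\nu'}\big(R_l+\beta\rho^{-l}/\tau\big).$$
Since $\nu'>1$,
$$\rho^{l\nu'}R_l\le1+\frac\beta\tau\sum_{i\ge0}\rho^{i(\nu'-1)}\le C'\beta .$$
At the first $l$ with $\rho^l<\delta$, all blocks are empty. Hence $r\le R_l\le C'\beta(\rho\delta)^{-\nu'}$. ∎

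**The dual problem.** Put $\beta=k/Q$, so that $1\le\beta\le k\le3n$. Let $V$ be the optimal value in Algorithm 1.

The kernels form a convex weak-\* compact subset of $(L^\infty)^T$. The finitely many expectations in (2), and Ex, are continuous linear functions of the kernel. So the minimum is attained. The minimax theorem, followed by pointwise minimization over the kernel, gives
$$V=\max_\theta\ \mathbb E\,\varphi_\theta(\pi,\eta),\qquad\varphi_\theta(p,v)=\min_{t\in T}\ (v-t)\big[\langle\theta(t),p\rangle+\beta(v-t)\big].$$
Fix a maximizing test $\theta$. Note that $\varphi_\theta(p,v)\le0$ whenever $v\in T$.

Every open interval between consecutive points of $T$ has length at most $1/n$ and contains $\eta$ with probability at most $1/n$. List from left to right the intervals on which $\varphi_\theta$ takes a positive value. There are at most $k$ of them.

For the $j$-th such interval, let $t_j$ be its left endpoint. Let $(p_j,v_j)$ maximize $\varphi_\theta$ over the product of $\Delta_N$ and the closed interval. The maximum is positive, so $v_j$ is an interior point. We have
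$$V\le\frac1n\sum_j\varphi_\theta(p_j,v_j).$$

**Extracting a ladder.** Define
$$M_{ij}=\tfrac14\big\langle\theta(t_i)+\beta(v_i-t_i)\mathbf 1,\ p_j\big\rangle,\qquad x_j=\tfrac14\beta v_j .$$
This matrix has rank at most $N$, and $|M_{ij}|\le(1+\beta/n)/4\le1$. Taking $t=t_i$ in the definition of $\varphi_\theta$ gives
$$4(v_j-t_i)(M_{ij}+x_j-x_i)\ge\varphi_\theta(p_j,v_j)>0 .$$
The factor $v_j-t_i$ is positive for $i\le j$ and negative for $i>j$. Hence $(M_{ij}+x_j-x_i)$ is ordered. The case $i=j$ gives $\varphi_\theta(p_j,v_j)\le4M_{jj}/n$, so
$$V\le\frac4{n^2}\sum_jM_{jj}.$$

**Bounding the trace.** Choose $\nu'>\nu_N$ with $1/\nu'\ge\alpha-\varepsilon$. Apply Lemma B.1 to the principal submatrix on $\{j:M_{jj}\ge\delta\}$ and integrate over $\delta$:
$$\sum_jM_{jj}\le\int_0^1\min\Big\{k,\ C\frac kQ\,\delta^{-\nu'}\Big\}\,d\delta\le C'k\,Q^{-1/\nu'}.$$
The last step splits the integral at $\delta=Q^{-1/\nu'}$ and uses $\nu'>1$. Therefore
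$$\mathrm{Cal}+\frac kQ\,\mathrm{Ex}=V\le C''\,\frac{Q^{-\alpha+\varepsilon}}k .$$
Together with $\mathrm{Suf}\le2\,\mathrm{Cal}$, this proves (a). ∎

## Appendix C: Proof of Theorem 4.1(b) and (c)

By Proposition 3.1 and Lemma A.1(2), for every $K\ge1$ there are $p_1,\dots,p_K\in\Delta_N$ and $\theta_1,\dots,\theta_K\in[-1,1]^N$ such that
$$\langle\theta_i,p_j\rangle\ge m\quad(i\le j),\qquad\langle\theta_i,p_j\rangle\le-m\quad(i>j),\qquad m=c_0K^{-\alpha-\varepsilon}.\tag{5}$$
Here $c_0\in(0,1]$ depends only on $N$ and $\varepsilon$.

**The instances.** Let $\Lambda$ be a multiple of $K$, and let $Z=X$ be uniform on $\{1,\dots,\Lambda\}$. Extend $p_j$ periodically with period $K$, and put $\bar p=\mathbb E\,p_X$. Given $X$, draw $A$ and $Y$ independently, with
$$\pi=\frac{\mathbf 1}N+\frac{p_X-\bar p}{2N},\qquad Y\sim\mathrm{Bernoulli}(X/\Lambda).$$
This instance is invariant, with $\eta=X/\Lambda$. Its sub-groups are equally likely, and $\pi_a\ge1/(2N)$.

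For $\theta\in[-1,1]^N$, we have $\langle\theta,p_X\rangle=\langle\theta',\pi\rangle$, where
$$\theta'=2N\theta+\big(\langle\theta,\bar p\rangle-2\langle\theta,\mathbf 1\rangle\big)\mathbf 1,\qquad\|\theta'\|_\infty\le4N+1 .$$
Write $U=\Lambda\hat Y$ for the rescaled prediction. By (2), every function $\vartheta:[0,\Lambda]\to[-1,1]^N$ satisfies
$$\mathbb E\big[\langle\vartheta(U),p_X\rangle(X-U)\big]\le(4N+1)\,\Lambda\,\mathrm{Cal}(\hat Y).\tag{6}$$
By (1), it suffices to prove (b) and (c) with Cal in place of Suf. We also use that at most $k$ integers lie at distance less than $1/2$ from the values of $U$.

**Proof of (c).** Take $\Lambda=K=2k$ and $\vartheta(t)=\theta_{\max\{1,\lceil t\rceil\}}$. By (5),
$$\langle\vartheta(t),p_x\rangle(x-t)\ge m|x-t|$$
for all $x$ and $t$. With probability at least $1/2$, the input $X$ is at distance at least $1/2$ from every value of $U$. So the left side of (6) is at least $m/4$, and
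$$\mathrm{Cal}(\hat Y)\ge\frac{m}{8(4N+1)k}\ge c\,k^{-1-\alpha-\varepsilon}.\qquad∎$$

**Proof of (b).** Take $K=8\lceil Q\rceil$ and $\Lambda=K\lceil8k/K\rceil$. Then $8Q\le K\le16Q$ and $8k\le\Lambda\le16k$.

Write $t\in[0,\Lambda]$ as $t=aK+t'$, with $a$ an integer and $0\le t'<K$. Call $t$ *central* if $K/4\le t'\le3K/4$. Put $\vartheta(t)=\theta_{\lceil t'\rceil}$ for central $t$, and $\vartheta(t)=0$ otherwise. Define
$$\Psi(x,t)=\langle\vartheta(t),p_x\rangle(x-t)+\frac5K(x-t)^2 .$$
Call $x$ *inner* if its residue modulo $K$ lies in $(3K/8,\,5K/8]$. There are three cases.

1. If $t$ is central and $aK<x\le(a+1)K$, then (5) gives $\Psi\ge m|x-t|$.
2. If $t$ is central and $x$ is outside this period, then $|x-t|\ge K/4$. The first term of $\Psi$ is at least $-|x-t|\ge-4(x-t)^2/K$. Hence $\Psi\ge K/16\ge1/2$.
3. If $t$ is not central, then $\Psi=5(x-t)^2/K\ge0$. If moreover $x$ is inner, then $|x-t|\ge K/8$ and $\Psi\ge5K/64\ge1/2$.

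Thus $\Psi\ge0$ everywhere, and $\Psi\ge m/2$ whenever $x$ is inner and $|x-t|\ge1/2$.

There are $\Lambda/4$ inner points. At least $\Lambda/4-k\ge\Lambda/8$ of them are at distance at least $1/2$ from every value of $U$. Hence $\mathbb E\,\Psi(X,U)\ge m/16$. Using (6) and $\mathbb E(X-U)^2=\Lambda^2\,\mathrm{Ex}$, we obtain
$$16(4N+1)\,k\,\mathrm{Cal}+\frac{160\,k^2}{Q}\,\mathrm{Ex}\ \ge\ \frac m{16}\ \ge\ c'\,Q^{-\alpha-\varepsilon}.$$
One of the two terms on the left is at least half of the right side, which proves (b). ∎

## Appendix D: Proof of Corollary 4.2

Theorem 4.1(a) with $Q=k$ and Theorem 4.1(c) give the rate of $G_N$. Part (c) also shows that a gap of $k^{-1-s}$ is infeasible on some instance when $s>\alpha$ and $k$ is large.

Let $0<s<\alpha$, and take $0<\varepsilon<(\alpha-s)/2$.

For the upper bound, apply (a) with $Q=k^{s/(\alpha-2\varepsilon)}\le k$. The gap is at most $CQ^{-\varepsilon}k^{-1-s}$, which is below $k^{-1-s}$ for large $k$. The excess loss is at most $Ck^{-2}Q^{1-\alpha+\varepsilon}$.

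For the lower bound, apply (b) with $Q=k^{s/(\alpha+2\varepsilon)}$. Its first alternative reads $\mathrm{Suf}\ge cQ^{\varepsilon}k^{-1-s}$. For large $k$, this fails for every predictor with gap at most $k^{-1-s}$. Every such predictor therefore has excess loss at least $ck^{-2}Q^{1-\alpha-\varepsilon}$.

As $\varepsilon\to0$, both exponents of $k$ tend to $-2+s(1-\alpha)/\alpha=-2+(\nu_N-1)s$. ∎
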